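# GeoR: The Exact Fairness Limits of Gift Refusal in Commons Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much fairness can be guaranteed by refusing gifts in mixed-motive games. A refusing agent sees only its own reward and the total gift it receives. For reward exchange in commons games, a steady-state model of Cleanup and Harvest, we determine the largest fraction of the optimal $\alpha$-fair welfare that any refusal functions can guarantee. With $n$ agents, it is of order $n^{-\alpha/2}$ for $0<\alpha<1$ and exactly $(1+\sqrt{n-2})^{-2}$ for every $\alpha>1$. At $\alpha=1$ it jumps to exactly $\frac1n\left(\frac{n+1}{2}\right)^{1+1/n}$, which always exceeds $1/2$. Both exact values are attained by a one-line rule under which independent gradient learners converge. When the asymmetry between agents is bounded, we also find the best max-min guarantee up to absolute constants. The recently proposed AGiR rule matches it up to asymmetry $\sqrt n$, and can be beaten by a polynomial factor beyond that.

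## 1 Introduction

Many problems in multi-agent reinforcement learning involve a resource that everyone uses and someone must maintain. In Cleanup, for example, apples grow only if some agents stop harvesting to clean a river [8]. Sharing rewards makes the cleaning worthwhile. It can also leave the cleaners earning nothing by themselves.

Byeon et al. [1] address this by letting each recipient discard part of its gifts from its learning signal. Their mechanism, Adaptive Gift Refusal (AGiR), uses only the recipient's history of rewards and gifts. It improves $\alpha$-fairness in most of their experiments, although no agent optimizes that quantity or can even compute it.

This raises a question: *how much $\alpha$-fairness can refusal guarantee, and which refusal function guarantees the most?* The obstacle is informational. A low-earning agent may be the only one, in which case it should refuse gifts and look after itself. It may also be one of many, in which case the same response by all of them ruins the resource. Its rewards and gifts can be identical in the two situations.

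We answer the question for games in which each return is an agent's own effort times a common abundance. Apart from the collective return, proportional fairness is the only member of the $\alpha$-fair family that refusal can approximate within a factor independent of the population size. The optimal rule for it, **Geo**metric **R**efusal (**GeoR**), makes each agent act as if it maximized a weighted geometric mean of its own return and the total return.

We make three contributions. (1) We introduce GeoR and prove that gradient learning under it converges to a unique vector of returns. (2) We compute the best guarantee over all history-dependent, agent-specific refusal functions, exactly for $\alpha\ge1$ and with the exact leading constant for $0<\alpha<1$. (3) We determine how the max-min guarantee depends on the asymmetry between agents. AGiR turns out to be the first member of a hierarchy of order-optimal threshold rules.

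## 2 Background and Related Works

**Gifting and Refusal.** Gifts between learning agents were introduced by Lupu and Precup [2]. We use the rule-based reward exchange of Willis et al. [3], which is one of the base methods in [1]. The theory in [1] covers stationary distributions of the refusal weights under fixed policies, and one policy update against three fixed opponents in the Iterated Prisoner's Dilemma. To our knowledge, no earlier result compares the outcome of a refusal rule with the $\alpha$-fair optimum.

**General Formulation.** There are $n\ge3$ agents, with extrinsic returns $R_i\ge0$ and total $W=\sum_jR_j$. Each agent keeps $1/n$ of its reward and divides the rest equally among the others. Agent $i$ therefore receives the gift $G_i=(W-R_i)/n$. If it accepts a fraction $w$, called its *weight*, its shaped return is
$$u_i=R_i/n+wG_i .$$
Thus $w=1$ gives the team reward and $w=0$ gives a selfish learner. Section 5.2 treats other retention levels.

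**Fairness in Multi-Agent Systems.** We measure $\alpha$-fairness [4] on extrinsic returns, using the power mean
$$M_\alpha(R)=\Big(\frac1n\sum_iR_i^{1-\alpha}\Big)^{1/(1-\alpha)},$$
extended by continuity. For $\alpha=0,1,\infty$ this is the arithmetic mean (AM), geometric mean (GM), and minimum (Min).

Kim and Sycara [5] combine individual and collective gradients. They prove monotone improvement, and a vanishing gap between the two values when gradient conflicts recur, but give no bound relative to the optimum. Xu et al. [6] optimize proportional fairness using every agent's value function. Mohamed et al. [7] estimate others' rewards from their observed transitions. A refusal function has neither source of information.

**Efficiency of Equilibria.** Our guarantee is a price of anarchy. This quantity has been studied for fixed altruism weights [9] and optimized through utility design in resource allocation [10]. Preferences that depend only on one's own payoff and share go back to Bolton and Ockenfels [11].

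We borrow two techniques. Linearizing a game at an equilibrium follows Johari and Tsitsiklis [12]. Our potential extends the product potential of Monderer and Shapley for Cournot competition [13].

## 3 Methodology

### 3.1 Motivation: What a Recipient Cannot See

Agent $i$ chooses a behavior $x_i\in X_i$, and we write $X=\prod_iX_i$.

**Assumption 3.1 (Commons game).** The sets $X_i$ are nonempty, compact, convex subsets of Euclidean spaces, and
$$R_i(x)=h_i(x_i)\,\rho(x).$$
The *efforts* $h_i\ge0$ are concave and not identically zero. The *abundance* $\rho>0$ is concave on $X$. All these functions are $C^2$ on neighborhoods of their domains.

For Cleanup, let $x_i\in[0,1]$ be the fraction of time spent harvesting. Take $h_i=a_ix_i$ and $\rho=F(\sum_ib_i(1-x_i))$, with $F$ positive and concave. The coefficients $a_i$ and $b_i$ describe harvesting and cleaning competence. For Harvest, take $\rho=1-\sum_ib_ix_i$ with $\sum_ib_i<1$, as in the classical fishery model [14].

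Agent $i$ can compute its *share* $\sigma_i=R_i/W=R_i/(R_i+nG_i)$. When returns are positive, we define its *stake* by
$$q_i=\frac{\sigma_i}{\sigma_i+w_i(1-\sigma_i)}\in[\sigma_i,1].\tag{1}$$
Choosing a weight amounts to choosing a stake in this interval. With the weight held fixed, the agent's gradient and a planner's gradient are
$$\nabla_i\log u_i=\nabla_i\log\rho+q_i\nabla\log h_i,\qquad \nabla_i\log M_\alpha=\nabla_i\log\rho+\frac{\sigma_i^{1-\alpha}}{\sum_j\sigma_j^{1-\alpha}}\nabla\log h_i.\tag{2}$$
To act as the planner would, the agent needs $\sum_j\sigma_j^{1-\alpha}$. This sum equals $1$ at $\alpha=0$ and $n$ at $\alpha=1$. For any other $\alpha$, it depends on information the agent lacks.

### 3.2 Problem Statement

As in [1], a *refusal function* is any map from a history $(r_{0:t-1},g_{0:t-1})$ of extrinsic rewards and total received gifts to a weight $w_t\in[0,1]$. We take the entries of the history to be the expected returns of successive training rounds. Agents may use different functions, and the functions may depend on $n$ and $\alpha$.

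Let $\Omega_i(R,G)$ be the set of *long-run weights* of agent $i$ at $(R,G)$. These are the limit points of $\frac1T\sum_{t<T}w_t$ along nonnegative streams converging to $(R,G)$. The set is never empty.

A profile $x$ is an *equilibrium* if, for every $i$, there is a weight $w_i\in\Omega_i(R_i(x),G_i(x))$ such that $x_i$ maximizes $u_i(\,\cdot\,,x_{-i};w_i)$. In words, each behavior is a best response to a weight that the profile sustains. Section 5.2 treats agents who also anticipate their effect on the weight.

The *guarantee* of a profile of refusal functions is
$$\Gamma_\alpha=\inf_{\text{commons games}}\ \inf_{\text{equilibria }x}\ \frac{M_\alpha(R(x))}{\max_{y\in X}M_\alpha(R(y))}.$$
We set it to zero if some game has no equilibrium. *Our objective is to find $\Gamma^*_\alpha(n)$, the supremum of $\Gamma_\alpha$ over all refusal functions.*

### 3.3 Geometric Gift-Refusal Mechanism

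**Refusal Weight.** Let $R$ and $G$ be the agent's reward and gift, summed over any fixed window. For $\beta\in(0,1]$, GeoR uses
$$w=\frac{(1-\beta)R}{R+\beta nG},\tag{3}$$
with $w=0$ if $R=G=0$. Like AGiR, it responds to the ratio $R/G$ and accepts less when that ratio is low. By (1), its stake is
$$q_i=\beta+(1-\beta)\sigma_i .$$

**Potential.** Define the concave function
$$\Phi(x)=\log\rho(x)+\beta\sum_j\log h_j(x_j)+(1-\beta)\log\sum_jh_j(x_j).$$
By (2), GeoR gives $\nabla_i\log u_i=\nabla_i\Phi$ for every agent. All agents therefore climb one function that none of them observes.

## 4 Theoretical Analysis

We first analyze GeoR, then compare it with all other refusal functions, and finally restrict the asymmetry between agents.

**Theorem 4.1 (Convergence and Guarantees).** *Suppose that all agents use GeoR with parameter $\beta\in(0,1]$ in a commons game.*

*(a) The equilibria are exactly the maximizers of $\Phi$, and they all have the same returns.*

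*(b) Fix a starting profile with positive returns. Let the agents simultaneously take steps $x_i\leftarrow\mathrm{Proj}_{X_i}(x_i+\eta\nabla_iu_i)$, with weights computed from the current returns. For all sufficiently small $\eta>0$, the returns converge to the equilibrium returns.*

*(c) Let $A=2+(n-1)\beta$. At equilibrium,*
$$\frac{\mathrm{AM}}{\max\mathrm{AM}}\ge\frac4{A^2},\qquad\frac{\mathrm{GM}}{\max\mathrm{GM}}\ge\frac{4n\beta^{1-1/n}}{A^2},\qquad\frac{R_i}{\max_yR_i(y)}\ge\frac{\beta}{(1+\beta)(1+(n-2)\beta)}\quad\text{for all }i.$$

*Proof.* Given in Appendix A.2.

For example, $\beta=2/(n+1)$ secures more than a quarter of the optimal AM and more than half of the optimal GM. It also gives every agent at least $2/(3(n+1))$ of the most that agent could earn under any profile.

**Theorem 4.2 (Limits of Refusal).** *Let $c_\alpha=(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}$ for $0<\alpha<1$. Then*
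$$\Gamma^*_\alpha(n)=\begin{cases}1,&\alpha=0,\\[2pt](2+o(1))\,(c_\alpha n^{\alpha})^{-1/2},&0<\alpha<1,\ n\to\infty,\\[2pt]\frac1n\left(\frac{n+1}2\right)^{1+1/n},&\alpha=1,\\[2pt]\left(1+\sqrt{n-2}\right)^{-2},&1<\alpha\le\infty.\end{cases}$$
*Full acceptance is optimal at $\alpha=0$. GeoR is optimal at $\alpha=1$ with $\beta=2/(n+1)$, and at every $\alpha>1$ with $\beta=(n-2)^{-1/2}$. For $0<\alpha<1$, rule (3) with the share-dependent parameter $\beta=2\sqrt{c_\alpha}\,n^{-\alpha/2}\sigma^{1-\alpha}$ is asymptotically optimal.*

*Proof.* Given in Appendix A.3.

Intuitively, each regime has its own obstacle:

- For $0<\alpha<1$, the unknown sum in (2) ranges from $1$ to $n^\alpha$, and the best guess is off by about $n^{\alpha/2}$.
- For $\alpha>1$, the sum is unbounded. One game can combine a very poor agent that sacrifices too much with many less poor agents that sacrifice too little.
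- For $\alpha=1$, the sum is known. The only remaining obstacle is that refusal cannot push a rich agent's stake below its share.

The extremal games involve very unequal agents. To quantify this, call $\bar h_i=\max h_i$ the *capacity* of agent $i$. A game is *$\Lambda$-balanced* if $\bar h_i\le\Lambda\bar h_j$ for all $i,j$. This places no restriction on cleaning competence. Let $\Gamma^*_\infty(n,\Lambda)$ be the best Min guarantee over such games, where the rule may depend on $\Lambda$.

**Theorem 4.3 (Bounded Asymmetry).** *For $\Lambda\ge1$, let*
$$k=\max\{1,\lceil2\log_n\Lambda\rceil\},\qquad L=L(n,\Lambda)=n^{\frac{k-1}{k+1}}\,\Lambda^{\frac2{k(k+1)}}.$$
*Then*
$$\frac1{10L}\le\Gamma^*_\infty(n,\Lambda)\le\frac{48}L.$$
*The lower bound is achieved by a rule that compares the agent's share with $k$ thresholds.*

*Proof.* Given in Appendix A.4.

The unavoidable loss grows linearly in $\Lambda$ up to $\sqrt n$. Its exponent then changes at each point $\Lambda=n^{k/2}$, where $L=n^{k/(k+1)}$.

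## 5 Analysis

### 5.1 AGiR and Fixed Weights

AGiR [1] updates
$$w\leftarrow\min\big\{1,\ w\,[1+\eta\,S(R)(\arctan(R/G)-B)]\big\},$$
where $R$ and $G$ are windowed sums and $S$ is continuous with values in $(0,1]$ for $R\ge0$. We consider a fixed baseline $B\in(0,\pi/2)$, a finite window, a step $0<\eta<1/(2\pi)$, and a positive initial weight.

**Proposition 5.1.**

*(a) For $\Lambda\le\sqrt n$, AGiR with $\tan B=n/(2n\Lambda-1)$ has Min guarantee at least $1/(10\Lambda)$ on $\Lambda$-balanced games.*

*(b) For all $B$ and $\Lambda$, its Min guarantee on these games is at most $16/\min\{\Lambda,n\}$.*

*(c) On all commons games, AGiR has $\Gamma_\alpha\le4n/(n+1)^2$ for all $B$ and $\alpha$.*

*(d) For $\alpha\ge1$, a common fixed weight has guarantee at most $8/n$, even on $1$-balanced games.*

*Proof.* Given in Appendix A.5.

At equal capacities, AGiR thus beats every common fixed weight by a factor of order $n$. This agrees in direction with the ablation in [1]. At $\Lambda=n$, however, AGiR loses a factor of order $n$, while two thresholds lose only $n^{2/3}$. Table 1 compares the guarantees when asymmetry is unrestricted.

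*Table 1: Worst-case fractions of the optimum, from Theorem 4.2 and Proposition 5.1.*

| | $n=4$ | $n=10$ | $n=100$ | $n\to\infty$ |
|---|---|---|---|---|
| GM, AGiR (at most) | 0.640 | 0.331 | 0.039 | 0 |
| GM, GeoR (optimal) | 0.786 | 0.652 | 0.525 | 1/2 |
| Min, GeoR (optimal) | 0.172 | 0.068 | 0.008 | 0 |

### 5.2 Varying the Model

**Refusal-Aware Agents.** A policy that observes its weight may learn to influence it. To model this, suppose that long-run weights are unique, and that each agent maximizes $\Psi_i(R_i,G_i)=R_i/n+w_i(R_i,G_i)G_i$ including its effect on $w_i$.

**Proposition 5.2.** *For such agents, the weight $(\sigma^\beta-\sigma)/(1-\sigma)$, extended by continuity to $\sigma=1$, yields exactly the equilibria of Theorem 4.1. The upper bounds on $\Gamma^*$ in Theorems 4.2 and 4.3 hold for all rules with concave $\Psi_i$.*

**Other Retention Levels.** Suppose that agents keep a fraction $s\in(0,1)$ of their reward, so that $G_i=\frac{1-s}{n-1}(W-R_i)$ and $u_i=sR_i+wG_i$.

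**Proposition 5.3.** *For $s\le1/n$, the values of $\Gamma^*_\alpha(n)$ at $\alpha=0$ and $\alpha\ge1$ are unchanged. For $s\ge1/n$,*
$$\frac4{9ns}\le\Gamma_1^*(n)\le\frac4{ns}.$$
*The lower bound is achieved by accepting no more than one gives away, that is, $w=\min\{1,(1-s)R/G\}$.*

Both propositions are proved in Appendix A.5.

**Beyond Commons Games.** Some structure is necessary. Let agent 1 choose $z\in[\epsilon,1/2]$, with $R_1=2-z$, $R_2=z$, $R_3=1-z$, and all other returns equal to $1$. Its gift is constant, so it chooses $z=\epsilon$ under every weight. Letting $\epsilon\to0$ shows that no refusal function has a positive guarantee for $\alpha\ge1$ on arbitrary games.

## 6 Conclusion

We determined how much $\alpha$-fairness gift refusal can guarantee in commons games. More than half of the proportionally fair optimum is attainable for any number of agents and any asymmetry. For every other $\alpha>0$, the guarantee vanishes at a rate that we identified. Threshold rules recover max-min guarantees when asymmetry is bounded. Appendix B describes the scope of these results.

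## Appendix A: Proofs for Theoretical Analysis

### A.1 Three Lemmas

Let $x$ be an equilibrium with weights $w_i$, and let $y\in X$. We call $M_\alpha(R(y))/M_\alpha(R(x))$ the *loss*. Put
$$D_i=h_i(x_i)+w_i\sum_{j\ne i}h_j(x_j),\qquad d_i=\frac{h_i(y_i)-h_i(x_i)}{D_i},\qquad\tau=\frac{\rho(y)}{\rho(x)}.$$
If all efforts at $x$ are positive, also put $e_i=h_i(y_i)/h_i(x_i)$ and $Q=\sum_iq_i$. Then $d_i=q_i(e_i-1)$ and $R_i(y)=\tau e_iR_i(x)$. We write $a^+=\max\{a,0\}$.

**Lemma A.1.** *We have $D_i>0$, $\tau+\sum_id_i\le1$, and $\sum_id_i^+<1$. If the only long-run weight at share $0$ is $0$, then all efforts at $x$ are positive and*
$$\tau+\sum_iq_ie_i\le1+Q,\qquad\sum_iq_i(e_i-1)^+<1.\tag{4}$$

*Proof.* We have $nu_i(x)=D_i\rho(x)$. Agent $i$ can secure a positive return, so $D_i>0$. In particular $W(x)>0$, and no agent has both share and weight zero.

The first-order condition for $\log u_i$, together with concavity of $h_i$, gives
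$$d_i+\nabla_i\rho(x)\cdot(y_i-x_i)/\rho(x)\le0.$$
Summing over $i$ and using concavity of $\rho$ gives $\sum_id_i+\tau-1\le0$.

Now apply this inequality to the profile in which only agents with $d_i>0$ switch to $y_i$. Abundance is positive there, so $\sum_id_i^+<1$. ∎

The next lemma shows that (4) is tight for every refusal function. For $\sigma\in(0,1)$, fix a long-run weight of agent $i$ on the constant stream $(\sigma,(1-\sigma)/n)$. Let $q_i(\sigma)\in[\sigma,1]$ be the corresponding stake.

**Lemma A.2.** *Let $\sigma_i>0$ sum to one, and put $q_i=q_i(\sigma_i)$. Let $e_i\ge0$ satisfy $\sum_iq_i(e_i-1)^+<1$. Then some commons game with capacities $\sigma_i\max\{1,e_i\}$ has an equilibrium and a comparison profile with loss*
$$\tau\,\frac{M_\alpha(\sigma_1e_1,\dots,\sigma_ne_n)}{M_\alpha(\sigma_1,\dots,\sigma_n)},\qquad\text{where }\ \tau=1+\sum_iq_i(1-e_i).\tag{5}$$

*Proof.* Let $X_i$ be the interval with endpoints $1$ and $e_i$. Set $h_i=\sigma_ix_i$ and $\rho=1+\sum_iq_i(1-x_i)$, which is positive on $X$.

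At $x=(1,\dots,1)$ the returns are $\sigma_i$, so the chosen weights are sustained. A unilateral deviation gives
$$nu_i=\frac{\sigma_i}{q_i}\big(1+q_i(x_i-1)\big)\big(1-q_i(x_i-1)\big),$$
which is uniquely maximized at $x_i=1$. Comparing with $y=e$ gives (5). ∎

By continuity in $e$, (5) remains a lower bound on $1/\Gamma_\alpha$ when $\sum_iq_i(e_i-1)^+=1$.

**Lemma A.3.** *Suppose that, away from $(0,0)$, each $\Omega_i$ depends only on $\sigma\in[0,1]$ and has interval values and a closed graph. Then every commons game has an equilibrium.*

*Proof.* For a fixed weight, $u_i$ is a product of two nonnegative concave functions of $x_i$, so it is quasi-concave. Map $(x,w)\in X\times[0,1]^n$ to the product of the best-response sets and the sets $\Omega_i(\sigma_i(x))$. Replace the latter by $[0,1]$ when $W(x)=0$.

This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Best responses have positive value, so $W>0$ at that point and it is an equilibrium. ∎

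### A.2 Proof for Theorem 4.1

**(a)** Efforts are positive at equilibria by Lemma A.1, and at maximizers of $\Phi$ because $\beta>0$. The function $\log u_i$ is concave in $x_i$, the function $\Phi$ is concave, and $\nabla_i\log u_i=\nabla_i\Phi$. Since $X$ is a product, both sets are described by the same first-order conditions.

If two maximizers differed in $\rho$ or in some $h_i$, their midpoint would have a strictly larger $\Phi$. Hence the returns are unique.

**(b)** On the compact set $K=\{\Phi\ge\Phi(x^0)\}$, all efforts are at least some $2c>0$, and all $u_i$ lie in some interval $[a,b]$ with $a>0$. On the convex set where all efforts are at least $c$, the gradient $\nabla\Phi$ is $C$-Lipschitz for some $C$. Choose $\eta$ so that $\eta bC\le1$ and one step from $K$ stays in this larger set.

Let $x\in K$ and write the next iterate as $x'=x+\Delta$. Since $\nabla_iu_i=u_i\nabla_i\Phi$, the projection inequality reads
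$$\eta u_i\,\nabla_i\Phi(x)\cdot(y_i-x_i')\le\Delta_i\cdot(y_i-x_i')\qquad(y_i\in X_i).$$
Taking $y=x$ gives $\nabla\Phi(x)\cdot\Delta\ge\|\Delta\|^2/(\eta b)$. Hence $\Phi(x')\ge\Phi(x)+\|\Delta\|^2/(2\eta b)$, so the iterates stay in $K$ and $\Delta\to0$.

Taking $y$ to be a maximizer gives $\Phi(y)-\Phi(x)\le\nabla\Phi(x)\cdot(y-x)=O(\|\Delta\|)$. Every limit point is therefore a maximizer, and (a) gives convergence of the returns.

**(c)** Here $1+Q=A$, so (4) yields $\tau\sum_iq_ie_i\le A^2/4$.

The AM loss is $\tau\sum_i\sigma_ie_i$, which is at most $A^2/4$ because $\sigma_i\le q_i$.

For GM, the AM–GM inequality gives
$$\tau\,\mathrm{GM}(e)\le\frac{\tau\sum_iq_ie_i}{n\,\mathrm{GM}(q)}\le\frac{(1+Q)^2}{4n\,\mathrm{GM}(q)}.\tag{6}$$
Also $q_i=(1-\sigma_i)\beta+\sigma_i\ge\beta^{1-\sigma_i}$, so $\mathrm{GM}(q)\ge\beta^{1-1/n}$.

For a single agent, (4) gives $e_i\le1+1/\beta$ and $\tau\le A-\beta e_i$. The function $e(A-\beta e)$ increases up to $e=1/\beta+(n-1)/2$, which is at least $1+1/\beta$. Therefore
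$$\tau e_i\le(1+1/\beta)\big(1+(n-2)\beta\big).\qquad∎$$

### A.3 Proof for Theorem 4.2

**Case 1: $\alpha=0$.** With $w\equiv1$, every maximizer of $W$ is an equilibrium. Let $E=\sum_jh_j$. At any equilibrium $D_i=E(x)$, so Lemma A.1 gives $\tau+E(y)/E(x)\le2$. The product of these two terms is $W(y)/W(x)$, which is therefore at most $1$.

**Case 2: $\alpha=1$.** For $\beta=2/(n+1)$ we have $A=2n\beta$. Theorem 4.1 then bounds the loss of GeoR by $n\beta^{1+1/n}$, the reciprocal of the claimed value.

For arbitrary refusal functions, apply Lemma A.2 with $e_1=\beta$, with $e_j=1$ for $j\ne1$, and with $\sigma_1\to1$. Then $q_1\to1$ and $\tau\to2-\beta=n\beta$. The loss tends to $n\beta^{1+1/n}$.

**Case 3: $\alpha>1$.** For $\beta=(n-2)^{-1/2}$, Theorem 4.1 gives $R_i(y)\le(1+\sqrt{n-2})^2R_i(x)$ for every $i$. The same bound holds for $M_\alpha$, which is monotone and homogeneous.

For arbitrary refusal functions, let $\mu=\min_i\liminf_{\sigma\to0}q_i(\sigma)$, and label the agents so that agent 2 attains the minimum. Fix $\mu'>\mu$ and a small $\epsilon>0$. Choose the shares as follows:

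- Agents $3,\dots,n$ have share $\epsilon$.
- Agent 2 has a share $\sigma_2\le\epsilon^3$ with $q_2(\sigma_2)<\mu'$.
- Agent 1 has the rest.

Set $e_2=1+1/\mu'$ and $e_j=\epsilon$ for $j\ne2$. Lemma A.2 applies, and $\tau\ge(1-\epsilon)\sum_{j\ne2}q_j$. As $\epsilon\to0$, this gives $\liminf\tau\ge1+(n-2)\mu$.

In both power means in (5), the second entry is $O(\epsilon^3)$ and all others are at least $\epsilon^2$. Since $\alpha>1$, the second entry dominates both means, and their ratio tends to $e_2$.

Now let $\mu'\downarrow\mu$. If $\mu=0$, the loss is unbounded. Otherwise, Cauchy–Schwarz gives
$$1/\Gamma_\alpha\ge(1+1/\mu)\big(1+(n-2)\mu\big)\ge\big(1+\sqrt{n-2}\big)^2.$$

**Case 4: $0<\alpha<1$.** Put $p=1-\alpha$, $c=c_\alpha$, and $\gamma=2\sqrt c\,n^{-\alpha/2}$, and take $n$ large enough that $\gamma<1$. The claimed loss is
$$\lambda=\tfrac12\sqrt{cn^\alpha}=c/\gamma=\gamma n^\alpha/4.$$
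We use the identity $\max_{m\ge0}m^\alpha/(1+m)=c^p$, where the maximum is attained at $m_*=\alpha/p$.

*Step 1: The stated rule.* Its weight is continuous in $\sigma$ and at most $\sigma^\alpha/\gamma$, so Lemmas A.1 and A.3 apply. Its stake satisfies
$$\max\{\sigma_i,\gamma\sigma_i^p\}\le q_i\le\sigma_i+\gamma\sigma_i^p.$$
Let $Z=\sum_i\sigma_i^p\in[1,n^\alpha]$. By (4) and the definition of $M_\alpha$,
$$\tau+\gamma\sum_i\sigma_i^pe_i\le2+\gamma Z,\qquad\text{loss}^p=\frac1Z\sum_i\sigma_i^p(\tau e_i)^p.\tag{7}$$

Suppose first that $Z\ge1/c$. Jensen's inequality and (7) give
$$\text{loss}\le\frac\tau Z\sum_i\sigma_i^pe_i\le\frac{(2+\gamma Z)^2}{4\gamma Z}=1+\frac1{\gamma Z}+\frac{\gamma Z}4.$$
The right side is convex in $Z$ and equals $\lambda+O(1)$ at both endpoints $1/c$ and $n^\alpha$.

Suppose instead that $Z<1/c$. Then (7) gives $\tau\le2+o(1)$ and $\tau\sum_i\sigma_i^pe_i\le(1+o(1))/\gamma$. Let $\delta=n^{-\alpha/4}$, $I=\{i:\sigma_i<\delta\}$, and $m=\sum_{i\in I}\sigma_i^p$.

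The shares in $I$ sum to at most $\delta^\alpha m=o(1)$. Since $\sigma^p\ge\sigma$, it follows that $Z\ge m+1-o(1)$. For $i\notin I$, (4) gives $e_i\le1+1/\delta$, so $\tau e_i=o(\lambda)$. Applying Hölder's inequality on $I$, we obtain
$$\text{loss}^p\le(1+o(1))\frac{m^\alpha}{1+m}\,\gamma^{-p}+o(\lambda^p)\le(1+o(1))\lambda^p.$$
All error terms are uniform over games and equilibria.

*Step 2: Arbitrary rules.* Let $Q=\sum_iq_i(1/n)$. Equal shares and $e_i=1/2$ in Lemma A.2 give a loss of at least $Q/4$.

For a second game, take the $N=\lceil m_*n^p\rceil$ agents with the smallest values of $q_i(1/n)$. These values sum to $Q_N\le NQ/n$. Choose the parameters as follows:

- These $N$ agents have share $1/n$ and $e_i=1+1/Q_N$.
- One other agent has share tending to $1-N/n$ and $e_i=0$.
- All remaining agents have shares tending to zero and $e_i=1$.

Then $\tau$ equals the stake of the single rich agent, which is at least its share. By (5),
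$$\frac1{\Gamma_\alpha}\ge\frac{1-N/n}{Q_N}\Big(\frac{Nn^{-p}}{1+Nn^{-p}}\Big)^{1/p}\ge(1-o(1))\frac{cn^\alpha}Q.$$
Multiplying the two bounds gives $\Gamma_\alpha^{-2}\ge(1-o(1))\lambda^2$, uniformly over refusal functions. ∎

### A.4 Proof for Theorem 4.3

Call $\ell_i=n\sigma_i$ the *level* of agent $i$. Define
$$P_j=(n/L)^j,\qquad v_0=1,\qquad v_{j+1}=v_jP_j/L.$$
The choice of $k$ gives $n^{(k-1)/k}\le L\le n^{k/(k+1)}$, with the left inequality strict when $k\ge2$. Hence
$$1=P_0\le\dots\le P_{k-1}\le L\le P_k,\qquad1\ge v_1>\dots>v_k.$$
Moreover, $v_k=n^{k(k-1)/2}L^{-k(k+1)/2}=1/\Lambda$.

**Step 1: The rule.** Put $\theta_j=v_j/2$ for $1\le j\le k$, and $\theta_0=\infty$. The rule looks at the level in the last round:

- Above $\theta_1$, it uses $w=1$.
- Between $\theta_{j+1}$ and $\theta_j$, for $1\le j<k$, it uses the weight with stake $P_j/n$. This is feasible because $\sigma<1/n\le P_j/n\le1$.
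- Below $\theta_k$, it uses $w=0$.

At a threshold it uses either one-sided limit. A stream can approach a threshold from its two sides with any frequencies, so the long-run weights there fill the interval between the two limits. Lemmas A.1 and A.3 therefore apply.

**Step 2: The lowest levels.** At an equilibrium, total effort is at most $n\Lambda\bar h_i$. Thus $\ell_i\le\theta_k$ implies $h_i(x_i)\le\bar h_i/2$. Moving all such agents to capacity gives them $e_i\ge2$, so by (4) their total stake is less than $1$. An agent strictly below $\theta_k$ would have stake $1$, so there is none.

**Step 3: The loss.** Let $\ell=\min_i\ell_i$, and choose $j<k$ with $\theta_{j+1}\le\ell<\theta_j$. The loss is $\tau z$, where $z=\min_i\ell_ie_i/\ell$.

Let $S$ be a set of agents with total stake $Q_S$ and levels at most $V$. By (4), $\sum_{i\in S}q_ie_i\le Q_S+1$, and so
$$Q_S\,z\le(Q_S+1)\,V/\ell.\tag{8}$$

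Take $S$ to be the agents at level exactly $\theta_{j+1}$. Their total stake is at most $P_{j+1}\le L$ if $j+1<k$, and less than $1$ otherwise. If $S$ is nonempty, we may take $V=\ell$. In either case $Q_Sz\le2L$.

Suppose that $j=0$. Agents outside $S$ have stake $\sigma_i$, so $\tau\le2+Q_S$. By (4), $\min_i\ell_ie_i\le\sum_i\sigma_ie_i\le2$, so $z\le2/\theta_1=4L$. Hence $\tau z\le10L$.

Suppose that $j\ge1$. Let $T$ be the agents with levels in $(\theta_{j+1},\theta_j]$. Then $Q_T\le P_j$, and (8) gives $Q_Tz\le2P_j\theta_j/\theta_{j+1}=2L$. Agents above $\theta_j$ have total stake at most $1+P_{j-1}$. The poorest agent has stake at least $P_j/n$, so $z\le1+n/P_j\le2n/P_j$. Therefore
$$\tau z\le(2+P_{j-1})z+Q_Sz+Q_Tz\le6nP_{j-1}/P_j+4L=10L.$$

**Step 4: Arbitrary rules.** Call an index $j$ *high* if $q_i(v_j/n)\ge P_j/n$ for every agent $i$. The index $0$ is high.

We apply Lemma A.2 with at most $\lceil n/4\rceil+1$ specified agents, all at levels at most $1$. The others have $e_i=1$ and a common level. There are at least $n/3$ of them, so that level lies in $[1,3]$.

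If $k$ is high, place $\lceil n/4\rceil$ agents at level $v_k$ with $e_i=1/2$. Then $\tau\ge P_k/8$, and the loss is at least $P_k/16\ge L/16$.

Otherwise, some $j<k$ is high while $j+1$ is not. Some agent then has stake below $P_{j+1}/n=P_j/L$ at level $v_{j+1}$. Place it at that level with $e_i=L/P_j$, so that $q_i(e_i-1)<1$ and $v_{j+1}e_i=v_j$. Place $\lceil n/4\rceil$ other agents at level $v_j$ with $e_i=1/2$. Then $\tau\ge P_j/8$, and the loss is at least
$$\frac{P_j}8\cdot\frac{v_j}{2v_{j+1}}=\frac L{16}.$$

Both games are $3\Lambda$-balanced, so $\Gamma^*_\infty(n,3\Lambda)\le16/L(n,\Lambda)$.

Finally, $L(n,\cdot)$ is continuous and piecewise a power with exponent at most $1$. For $\Lambda\ge3$ this gives $L(n,\Lambda)\le3L(n,\Lambda/3)$, and hence the bound $48/L$. For $\Lambda<3$, that bound exceeds $1$. ∎

### A.5 Proofs for Section 5

**Proposition 5.1.** Let $\sigma_B=\tan B/(n+\tan B)$. The AGiR weight stays positive, and along a stream with limiting share $\sigma\ne\sigma_B$ its multiplier is eventually bounded away from $1$. Hence $\Omega=\{0\}$ below $\sigma_B$ and $\Omega=\{1\}$ above it.

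At $\sigma_B$ we have $\Omega=[0,1]$. The stream $(R-R/(t+1),G)$ drives the weight to $0$. For the other values, use $(R+\epsilon,G)$ for $N$ rounds and $(R,G)$ afterwards. The final weight is continuous in $\epsilon$. For large $N$, it equals $1$ at $\epsilon=R/2$ and is arbitrarily small at $\epsilon=-R/2$.

(a) Here $n\sigma_B=1/(2\Lambda)$, so AGiR has the same equilibria as the rule of Appendix A.4 with $k=1$.

(b) We may assume $\Lambda\ge6$. Put $v=3/\Lambda$, and treat unspecified agents as in Step 4 above.

- If $n\sigma_B>v$, place $\lceil n/4\rceil$ agents at level $v$ with $e_i=1/2$. Their stakes are $1$, so the loss is at least $n/16$.
- Otherwise, place one agent at level $2v$ with $e_i=1/(2v)$. Its stake is $2v/n$, so $\tau\ge2/3$ and the loss is at least $\Lambda/9$.

Both games are $\Lambda$-balanced.

(c) Let $\sigma_1\to1$, so that all stakes tend to $1$. Take $e_i=(n+1)/(2n)$ for all $i$. Then $\tau\to(n+1)/2$, and the loss tends to $(n+1)^2/(4n)$.

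(d) Let $m=w(n-1)$. If $m\le1$, equal shares give stakes of at least $1/2$, and $e_i=1/2$ gives a loss of at least $n/8$.

If $m>1$, take $h_1=x_1\in[0,1]$, $h_j\equiv1$ for $j\ne1$, and $\rho=1-x_1/m$. Then $nu_1=m-x_1^2/m$, so $R_1=0$ at equilibrium. ∎

**Proposition 5.2.** The stated weight gives $n\Psi_i=R_i^\beta W^{1-\beta}$. Equilibrium returns are therefore positive, and $\log(n\Psi_i)=\Phi-\beta\sum_{j\ne i}\log h_j$. The first-order conditions are those of Theorem 4.1(a).

For the second claim, let $(a,b)$ be a supergradient of $\Psi_i$ at a point with $R,G>0$:
$$R'/n\le\Psi_i(R',G')\le\Psi_i(R,G)+a(R'-R)+b(G'-G).$$
Letting $R'\to\infty$ gives $a\ge1/n$, and letting $G'\to\infty$ gives $b\ge0$. Taking $(R',G')=(R,0)$ gives $b\le1$. Hence $w=b/(na)\in[0,1]$.

A behavior that produces $(R,G)$ and maximizes $R'/n+wG'$ also maximizes $\Psi_i$. So Lemma A.2 holds with stakes defined from this $w$. The upper bounds on $\Gamma^*$ used only that lemma. ∎

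**Proposition 5.3.** Let $\kappa=s(n-1)/(1-s)$. The three lemmas hold with $w/\kappa$ in place of $w$ in (1) and in $D_i$, and with the gift in Lemma A.2 rescaled. The smallest feasible stake becomes $\underline q(\sigma)=\kappa\sigma/(\kappa\sigma+1-\sigma)$.

If $s\le1/n$, then $\kappa\le1$, and multiplying our weights by $\kappa$ reproduces their stakes. The constructions in Cases 2 and 3 needed the lower limit on stakes only to ensure that $q_i(\sigma)\to1$ as $\sigma\to1$. This remains true.

If $s\ge1/n$, then $\underline q$ is concave and $\underline q(1/n)=s$. The stated rule has stake $\max\{s,\underline q(\sigma)\}$, so $Q\le2ns$ and $\mathrm{GM}(q)\ge s$. By (6), its loss is at most $9ns/4$. For any rule, equal shares and $e_i=1/2$ give a loss of at least $ns/4$. ∎

## Appendix B: Limitations and Future Work

Commons games are a steady-state abstraction of Cleanup and Harvest. We have not tested GeoR in the gridworld environments, and its convergence proof uses exact gradients.

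The impossibility results concern stationary behavior and streams of expected returns. They do not exclude protocols that signal through nonstationary play or infer others' rewards from sampling noise. They also do not cover learned gifting functions, or the AGiR baseline that averages over parallel environments in the experiments of [1].

The exact value of $\Gamma^*_\alpha(n)$ for finite $n$ and $0<\alpha<1$ remains open, as does its dependence on $\Lambda$ for finite $\alpha>0$.
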